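# THE HARDNESS OF GENERATING THE VERTICES OF THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a fixed number $n$ of variables, the $N$ vertices of a knapsack polytope with input length $L$ can be generated in time $L^{O(n)}$. We show that, under standard complexity assumptions, the exponent must grow with $n$ even when the size of the output is taken into account. Unless FPT = W[1], the vertices can be neither generated nor counted in time $f(n)(L+N)^{O(1)}$. Under the Exponential Time Hypothesis, for every $C$ there is $\delta>0$ such that time $O(L^{\delta n}N^C)$ is impossible in every sufficiently large fixed dimension.

The proof uses an unconditional theorem. The integer hull of any polytope given by $m$ inequalities in $d$ nonnegative variables is isomorphic to a face of a knapsack polytope with $d+m+3$ variables and only $2^{O(d+m)}$ other vertices.

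Under the same hypothesis, an exponent linear in $n$ is also necessary for the Knapsack Problem with a separable convex objective function.

**Keywords:** Knapsack polytope, vertex generation, convex objective, parameterized complexity.

## 1. INTRODUCTION

For positive integers $a_1,\dots,a_n,b$, the knapsack polytope is

$$P_Z(a,b)=\operatorname{conv}\{x\in Z^n:\ x\ge0,\ ax\le b\}.$$

Let $N$ be the number of its vertices and $L$ the binary length of $(a,b)$. A list of the vertices solves the Knapsack Problem for every convex objective function to be maximized.

Shevchenko (see [17]) and Hayes and Larman [7] proved that $N=O(L^n)$ for fixed $n$. Morgan [14] and Brimkov [4] lowered the exponent to $n-1$, which is best possible by a theorem of Veselov (see [17]). The algorithms of [7] and [4] cover the polytope by boxes and solve an integer program in each box. They are quasi-polynomial in the sense of [4], that is, polynomial for fixed $n$, and the degree of the polynomial is linear in $n$. For knapsack equations with small coefficients, a faster algorithm of this kind is given in [2].

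A linear objective, in contrast, can be maximized in time $f(n)L^{O(1)}$ by Lenstra's algorithm [11]. Veselov's theorem excludes such a running time for generating the vertices, but only because the output may be long. Can the vertices be found quickly when they are few? Can they be counted quickly? Can a simple convex function be maximized without listing them? To our knowledge these questions have remained open.

The main result of this paper, proved in the last section, answers all three negatively, assuming FPT $\ne$ W[1]. Under the Exponential Time Hypothesis, the degree in $L$ must be linear in $n$ for each of the three problems. For generating and counting, this holds even if a fixed power of $N$ is allowed as an additional factor. Under that hypothesis, therefore, the degree of the algorithms of [7] and [4] is optimal up to a constant factor.

The proofs rest on two constructions. The first makes an arbitrary integer hull a face of a knapsack polytope and controls all the remaining vertices (section 2.2). The second hides the many vertices of a product of polytopes inside the convex hull of a short list of points, so that only the solutions of a given combinatorial problem remain extremal (section 2.3).

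The closest hardness results known to us concern polyhedra with many inequalities. Khachiyan et al. [9] proved that generating the vertices of an unbounded polyhedron is hard, and Knauer, König and Werner [10] proved that norm maximization is W[1]-hard in the dimension. Here the linear relaxation is a simplex, and the whole instance has to be stored in the digits of $n+1$ numbers.

Several of our tools have known ancestors. Aggregating an integer program into one equation is classical [3], although by itself it says nothing about the vertices with $ax<b$. Nguyen and Pak [15] used continued fractions to encode hard instances in fixed dimension. Section 2.3 uses homogenized constraints as in disjunctive programming [1].

## 2. KNAPSACK POLYTOPES WITH PRESCRIBED VERTICES

In this section we construct knapsack polytopes whose vertices, apart from a known list, correspond to the solutions of a given problem. No complexity assumption is used.

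### 2.1. Definitions and Subsidiary Results

Logarithms are binary. The letter $f$ denotes a computable function, not always the same one, and constants hidden in exponents are absolute. Polytopes are given by inequalities with integer coefficients.

For a polytope $P\subset R^d$ we write $P_I=\operatorname{conv}(P\cap Z^d)$. An integer point of $P$ is called *$K$-stable* if it is a vertex of $\operatorname{conv}(P\cap K^{-1}Z^d)$, where $K$ is a positive integer. Such a point is also a vertex of $P_I$.

The first lemma is the method of Hayes and Larman [7].

**LEMMA 1.** If a polytope $P$ is given by $m$ inequalities of total length $\varphi$, the vertices of $P_I$ can be listed in time $f(m)\varphi^{O(m)}$.

PROOF. Divide the range of each slack into $\{0\}$ and the intervals $[2^i,2^{i+1})$. This gives $\varphi^{O(m)}$ cells. If distinct integer points $v,w$ lie in one cell, then $2v-w\in P$, so $v$ is not a vertex. Hence a vertex is the only integer point of its cell. Find an integer point in each cell that has one, by [11], and discard the non-extremal points by linear programming. ∎

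The next lemma stores an arbitrary table in a polytope with seven inequalities.

**LEMMA 2.** Let $S\subseteq\{1,\dots,W\}^2$ be nonempty and let $K$ be a positive integer. In time polynomial in $|S|$, $\log W$ and $\log K$ one can construct a polytope $B\subset R^4$ with 7 inequalities, a system of 5 further inequalities called the *window*, integer affine functions $\alpha,\beta,\xi,\xi'$, and an integer $\theta\ge0$ with the following properties. Let $G$ be the set of vertices of $B_I$ that satisfy the window.

(a) The map $(\alpha,\beta)$ is a bijection from $G$ to $S$.

(b) Every point of $G$ is $K$-stable.

(c) The functions $\xi,\xi'$ are nonnegative on $B$. The value of $\log(1+\xi)+\log(1+\xi')$ lies in $[\theta,\theta+3]$ on $G$ and is at least $\theta+\log K$ at all other integer points of $B$.

PROOF. *1. The numbers.* Put $J=|S|+1$ and list $S$ as $\sigma_1,\dots,\sigma_{J-1}$. Set $\sigma_{-1}=\sigma_0=\sigma_J=\sigma_{J+1}=(0,0)$. With $D=4KW$, define

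$$\Delta_j=(D,1)\cdot(\sigma_j-\sigma_{j-1}),\qquad j=0,\dots,J+1.$$

Then $\Delta_0=\Delta_{J+1}=0$, while $\Delta_1,\dots,\Delta_J$ are nonzero and coprime to

$$M=1+3KW(D+1)\,|\Delta_1\cdots\Delta_J|.$$

Let $U$ be the least power of two with $U\ge K+2$ and $U\ge 2J(M+1)$. Choose integers $q_j\in[U+1,U+M]$ such that

$$q_j\Delta_j\equiv\Delta_{j-1}+\Delta_{j+1}\pmod M,\qquad j=1,\dots,J.\tag{1}$$

*2. A plane cone.* Define affine functions of $z\in R^2$ by $g_0=z_1$, $g_1=z_2$ and

$$g_{j-1}+g_{j+1}=q_jg_j+1,\qquad j=1,\dots,J.\tag{2}$$

Each pair $(g_j,g_{j+1})$ maps $Z^2$ bijectively onto itself. Let $\Gamma=\{z: g_0\ge0,\ g_{J+1}\ge0\}$. Induction using (2) shows:

$$\text{if } g_j,g_{j+1}\ge0 \text{ and } g_j\le g_{j+1}+1,\ \text{ then } g_{i+1}\ge Ug_i\ge0 \text{ for } j<i\le J.\tag{3}$$

The same holds with the order of the indices reversed.

For $0\le j\le J$ let $v_j$ be the integer point with $g_j=g_{j+1}=0$. It lies in $\Gamma$ by (3).

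For $0\le j\le J+1$ let $d_j$ be the integer vector whose addition changes $(g_{j-1},g_j,g_{j+1})$ by $(1,0,-1)$, undefined terms being omitted. Thus $d_0=(0,-1)$ and $d_1=(1,0)$. Comparing the effects on $(g_j,g_{j+1})$, we get

$$v_j-v_{j-1}=d_j,\qquad d_{j-1}+d_{j+1}=q_jd_j,\qquad j=1,\dots,J.\tag{4}$$

We need two facts about $\Gamma$.

(A) *All $g_j$ are nonnegative on $\Gamma\cap K^{-1}Z^2$.* Otherwise the least of them is some $g_j\le-1/K$ with $1\le j\le J$. Then (2) gives $2g_j\le q_jg_j+1$. Hence $q_j-2\le K$, which is false.

(B) *If an integer point $z\in\Gamma$ is none of $v_0,\dots,v_J$, then both $z+d_j$ and $z-d_j$ lie in $\Gamma$ for some $j$.* Take $j$ with $g_j(z)$ least. No two consecutive terms vanish, so by (A) each neighbour $g_{j\pm1}$ is at least $\max(g_j,1)$. At $z\pm d_j$ each neighbour is therefore at least $\max(g_j-1,0)$, and (3) applies in both directions.

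*3. The polytope.* The variables are $(z,\alpha,\mu)$, and we put $\beta=\Delta_1z_1-M\mu-D\alpha$. Let the integer $H$ bound the values of $g_0+g_{J+1}$ at all $v_j$ and its absolute changes along all $d_j$. Define $B$ by

$$g_0\ge0,\qquad g_{J+1}\ge0,\qquad g_0+g_{J+1}\le2H,\qquad -W\le\alpha,\beta\le2W,$$

and the window by

$$g_0+g_{J+1}\le H,\qquad 1\le\alpha,\beta\le W.$$

The coefficient of $z_2$ in $g_j$ increases strictly with $j$. So $g_0$ and $g_{J+1}$ have independent linear parts, and $B$ is bounded. All the numbers have polynomial length.

By (1), (4) and induction, $\Delta_1$ times the first coordinate of $d_j$ is congruent to $\Delta_j$ modulo $M$. Hence $d_j$ extends to a vector $\hat d_j\in Z^4$ that changes $(\alpha,\beta)$ by $\sigma_j-\sigma_{j-1}$. Put $p_0=0$ and $p_j=p_{j-1}+\hat d_j$ for $1\le j\le J$. The point $p_j$ belongs to $B$, and it has $z=v_j$ and $(\alpha,\beta)=\sigma_j$.

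A point of $B\cap K^{-1}Z^4$ is determined by $z$. Indeed, the differences between two such points with the same $z$ satisfy $M\mu'+D\alpha'+\beta'=0$ with $|\alpha'|,|\beta'|\le3W$. Since $M/K>3W(D+1)$, we get $\mu'=0$. Since $D/K>3W$, we then get $\alpha'=0$.

By (A), $p_j$ is therefore the unique minimizer of $g_j+g_{j+1}$ on $B\cap K^{-1}Z^4$, and so it is $K$-stable. It satisfies the window exactly when $1\le j\le J-1$.

Let $p$ be any other integer point of $B$ satisfying the window. By (B), $p\pm\hat d_j\in B$ for some $j$, so $p$ is not a vertex. Thus $G=\{p_1,\dots,p_{J-1}\}$, which proves (a) and (b).

*4. The logarithms.* Take $\xi=g_0$, $\xi'=g_{J+1}$ and $\theta=(J-2)\log U$. At $v_j$, $1\le j\le J-1$, we have $g_{j-1}=g_{j+2}=1$. Each further step outwards multiplies the term by a factor between $U$ and $U+M+1$. By the choice of $U$, it follows that $\xi,\xi'\ge1$ and $U^{J-2}\le\xi\xi'\le2U^{J-2}$. This gives the first assertion of (c).

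At any other integer point of $\Gamma$, consider the least term of the sequence. If $g_0$ is least, then $g_2\ge1$, and (3) gives $\xi'\ge U^{J-1}$. The case of $g_{J+1}$ is symmetric. Otherwise the least term is some $g_j$ with $1\le j\le J$, and both its neighbours are at least $\max(g_j,1)$. Then $\xi\xi'\ge U^{j-1}U^{J-j}=U^{J-1}$. Since $U\ge K$, (c) follows. ∎

### 2.2. Integer Hulls as Faces of Knapsack Polytopes

Aggregation turns a system of equations into one equation $ay=b$. The inequality $ay\le b$, however, also admits points satisfying only an initial part of the system, and these may contribute very many vertices. We avoid this by homogenizing the system and fixing the homogenizing variable last.

**THEOREM 1.** Let $P=\{x\in R^d: x\ge0,\ Ax\le c\}$ be a nonempty polytope, where $A$ has $m$ rows, and put $n=d+m+3$. There is a knapsack polytope $P_Z(a,b)$ with $n$ variables such that:

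(a) its face $ay=b$ is the image of $P_I$ under an integer affine map $x\mapsto(x,\dots)$;

(b) it has at most $3n^22^n$ vertices outside this face.

The pair $(a,b)$, the map, and the list of vertices in (b) can be computed in time polynomial in the length of $(A,c)$ and in $\min(2^n,n^m)$.

PROOF. Put $\ell_j(x,t)=c_jt-A_jx$, and write $|x|$ for the sum of the coordinates of $x$. For $1\le j\le m$ let

$$C_j=\{(x,t)\ge0:\ |x|+t\le K,\ \ell_1\ge0,\dots,\ell_j\ge0\}.$$

Each $C_j$ has at most $\min(2^n,n^{m+1})$ vertices, and they scale linearly with $K$. Compute them for $K=1$, and then choose $K$ to be a common multiple of all their denominators with $K>1+\max_{x\in P}|x|$. Now every $C_j$ has integer vertices. Each vertex is the origin or satisfies $|x|+t=K$.

Choose an integer $K'$ exceeding $\sum_j(2|\ell_j|+1)$ everywhere on the simplex $(x,t)\ge0$, $|x|+t\le K$.

The knapsack variables are $y=(x,t,u,s_1,\dots,s_m,w)$. Define

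$$
\begin{aligned}
r_0&=K+K'-|y|,\\
r_1&=K-|x|-t-u,\\
r_{j+1}&=2\ell_j(x,t)+1-s_j\qquad(j=1,\dots,m),\\
r_{m+2}&=1-t.
\end{aligned}
$$

Let $E$ be the largest absolute value of a coefficient or constant term here. Put $E'=E(K+K'+2)$ and $T=E'+1$, and define $(a,b)$ by the identity

$$b-ay=\sum_{i=0}^{m+2}T^{m+2-i}\,r_i(y).\tag{5}$$

The contribution of $r_0$ dominates every coefficient, so $a$ and $b$ are positive.

For $y\ge0$ we have $|y|\le K+K'+|r_0|$, and hence $|r_i|\le E'\max(1,|r_0|)$ for all $i$. Consequently, for integer $y\ge0$, the sign of (5) is the sign of the first nonzero $r_i$. The feasible integer points are thus partitioned into the set $Y$, where all $r_i$ vanish, and the sets

$$Y_i=\{y\in Z^n:\ y\ge0,\ r_0=\dots=r_{i-1}=0,\ r_i\ge1\},\qquad i=0,\dots,m+2.$$

At integer points, $2\ell_j+1\ge0$ is equivalent to $\ell_j\ge0$. So on $Y$ we have $t=1$ and $x\in P\cap Z^d$, and the other variables are integer affine functions of $x$. By the choice of $K$ and $K'$, every $x\in P\cap Z^d$ occurs, and $u>0$ on $Y$. This proves (a).

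For each $Y_i$ we now give a small subset, called its *candidates*, with the same convex hull.

1. $Y_0$ consists of the integer points of the simplex $y\ge0$, $|y|\le K+K'-1$. Take the $n+1$ vertices of this simplex.

2. $Y_1$ consists of the integer points of the polytope $y\ge0$, $|y|=K+K'$, $|x|+t+u\le K-1$. Take its vertices. They are integer, there are at most $n^2$ of them, and each has at most one nonzero coordinate among $(x,t,u)$.

3. For $1\le j\le m$, the set $Y_{j+1}$ consists of the integer points with
$$(x,t)\in C_j,\qquad u=K-|x|-t,\qquad s_i=2\ell_i+1\ \ (i<j),\qquad 0\le s_j\le2\ell_j,$$
where $s_{j+1},\dots,s_m,w$ are nonnegative and have the positive sum $K'-s_1-\dots-s_j$. For fixed $(x,t)$, the extreme choices take $s_j\in\{0,2\ell_j\}$ and assign the whole remaining sum to one variable. Each of these at most $2n$ choices is an integer affine function of $(x,t)$. Take their values at the vertices of $C_j$.

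4. On $Y_{m+2}$ we have $t=0$, $x\ge0$ and $Ax\le0$. Since $P$ is nonempty and bounded, $x=0$. This set is a single point, which we take.

There are at most $3n^22^n$ candidates, and every vertex of $P_Z(a,b)$ outside $Y$ is among them. This proves (b).

Every candidate has $t=0$ or $u=0$. These equations define faces of $P_Z(a,b)$ disjoint from $Y$, so each of the two faces is the convex hull of the candidates in it. It follows that the vertices outside $Y$ are exactly the vertices of the convex hull of the candidates. They can be selected by linear programming. The number of candidates and the lengths of $K$, $K'$, $T$ are within the stated polynomial bound. ∎

This already has a consequence when the dimension is part of the input.

**COROLLARY 1.** Given $(a,b)$ and a list of vertices of $P_Z(a,b)$, it is NP-hard to decide whether there is another vertex. Unless P = NP, the vertices cannot be generated in time polynomial in $L+N$.

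PROOF. For positive integers $c_1,\dots,c_d,e$, solvability of $cx=e$ in nonnegative integers is NP-complete [12]. Apply Theorem 1, with $m=2$, to $\{x\ge0: cx=e\}$, and let $V$ be the list in (b). Another vertex exists exactly when the equation is solvable.

Given a generating algorithm, run it for the time allowed when $N=|V|$. If it stops, compare its output with $V$. If it does not, then $N>|V|$. ∎

### 2.3. Hiding Vertices

In fixed dimension, integer feasibility is easy, so the argument of Corollary 1 gives nothing. We need an integer hull in which one additional vertex is hard to find.

Let $k\ge3$ and $K=k-1$. Let $B_i=\{z_i\in R^{d_i}: A_iz_i\le c_i\}$, $i=1,\dots,k$, be nonempty polytopes with $m$ inequalities in total. Let $h_1,\dots,h_r$ be integer affine functions of $z=(z_1,\dots,z_k)$, called *tests*. Suppose that $h_j$ depends only on the blocks $z_i$ with $i$ in a two-element set $E_j$. A point $z$ *passes* if $h_j(z)\ge0$ for all $j$.

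**LEMMA 3.** In polynomial time one can construct a nonempty polytope $P$, with $\sum d_i+k+r$ variables and $m+O(k+r)$ inequalities, such that the vertices of $P_I$ fall into two classes.

(a) The *outer* vertices are the vertices of at most $2^{k+r}$ explicitly given faces. Each face is a point, or a copy of the integer hull of some $KB_i$, or a copy of the integer hull of some $KB_i\times KB_{i'}$ cut by one inequality.

(b) The *central* vertices correspond one-to-one to certain passing points $z$ in which each $z_i$ is a vertex of $(B_i)_I$. These include all passing points in which each $z_i$ is $K$-stable.

PROOF. We add variables $(\lambda,\eta)\in R^k\times R^r$, ranging over the lattice

$$\Lambda=KZ^{k+r}+Z\cdot(1,\dots,1).$$

Coordinates in a basis of $\Lambda$ turn them into $k+r$ ordinary integer variables. Write $\tau=2K-\sum_i\lambda_i$. The first constraints are

$$0\le\lambda_i,\eta_j\le K,\qquad \tau\ge0,\qquad A_iz_i\le\lambda_ic_i.\tag{6}$$

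They define a bounded set, and $\lambda_i=0$ forces $z_i=0$. The other constraints are

$$\Big|\sum_j\eta_j-K\Big|\le H\tau\tag{7}$$

and, for every $j$,

$$2K-\sum_{i\in E_j}\lambda_i\le H(\tau+K-\eta_j),\qquad h_j(z/K)+1\le H(\tau+K-\eta_j).\tag{8}$$

Here $H$ is a positive integer bounding all left-hand sides of (7) and (8) on the set (6). The origin is feasible.

Consider a lattice point satisfying (6). All coordinates of $(\lambda,\eta)$ have the same residue modulo $K$. If this residue is nonzero, they all equal it, and $\tau\ge0$ forces it to be 1. Otherwise $(\lambda,\eta)$ is a vertex of the cube $[0,K]^{k+r}$. So there are three kinds of feasible lattice points.

1. *Central points.* Here $(\lambda,\eta)=(1,\dots,1)$ and $\tau=k-2\ge1$, so (7) and (8) hold automatically. The vector $z$ is an arbitrary integer point of $B_1\times\dots\times B_k$.

2. *Points with at most one nonzero $\lambda_i$.* Again (7) and (8) hold automatically, and $\eta\in\{0,K\}^r$ is arbitrary.

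3. *Points with two nonzero $\lambda_i$.* Here $\tau=0$. By (7), exactly one $\eta_j$ equals $K$. Then (8) says precisely that the two indices form $E_j$ and that $h_j(z/K)\le-1$.

Fixing $(\lambda,\eta)$ at a vertex of the cube defines a face of $P_I$. This gives (a).

At a central vertex each $z_i$ must be a vertex of $(B_i)_I$. Suppose that a central point fails the test $h_j$. Form a point of the third kind by putting $(\lambda_i,z_i)$ equal to $(K,Kz_i)$ for $i\in E_j$, $\eta_j=K$, and all other coordinates zero. For each of the $k-2$ indices $i\notin E_j$, form a point of the second kind with $(K,Kz_i)$ in block $i$. In one of these put $\eta_{j'}=K$ for all $j'\ne j$, and let all their remaining $\eta$-coordinates be zero. The average of these $K$ feasible points is the given central point, so it is not a vertex.

Conversely, let $z$ pass and let each $z_i$ be $K$-stable. Write its central point as a convex combination of feasible lattice points $(\lambda^p,\eta^p,z^p)$ with weights $\omega_p>0$. For every $i$,

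$$\sum_p\omega_p\lambda_i^p=1,\qquad z_i=\sum_{p:\ \lambda_i^p>0}\omega_p\lambda_i^p\cdot\frac{z_i^p}{\lambda_i^p}.$$

The quotients belong to $B_i\cap K^{-1}Z^{d_i}$. By stability, $z_i^p=\lambda_i^pz_i$ for all $i$ and $p$. Hence no point of the third kind occurs, for it would give $h_j(z)\le-1$ for some $j$.

The sum $\sum_i\lambda_i$ equals $k$ at central points and is at most $k-1$ at points of the second kind. Thus only central points occur, and they all coincide with the given one. It is therefore a vertex. ∎

A *table system* consists of $p$ nonempty tables $S_1,\dots,S_p\subseteq\{1,\dots,W\}^2$ and $r$ linear equations with integer coefficients in the unknowns $(\alpha_i,\beta_i)\in S_i$. It has *width* $s$ if the tables are divided into groups of at most $s$ tables, so that each equation involves at most two groups. The tables are listed explicitly, and $\nu$ denotes the binary length of the system.

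**THEOREM 2.** From a table system of width $s$ one can construct, in time $f(p+r)\nu^{O(s)}$, a knapsack polytope with

$$n=O(p+r),\qquad L\le f(p+r)\,\nu^{O(1)},$$

and a list $V$ of some of its vertices, such that $N-|V|$ equals the number of solutions of the system.

PROOF. By adding one-element tables we may assume that there are $k\ge3$ groups. Apply Lemma 2 to each table with $K=k-1$, and let $B_i$ be the product of the polytopes of group $i$. As tests take the $5p$ window inequalities and the $2r$ inequalities expressing the equations.

A vertex of a product is a tuple of vertices. By Lemma 2(a), the passing tuples of vertices therefore correspond one-to-one to the solutions of the system. By Lemma 2(b), all their blocks are $K$-stable. So the central vertices of the polytope in Lemma 3 correspond one-to-one to the solutions.

Each face in Lemma 3(a) is the integer hull of a polytope with at most $14s+1$ inequalities of length $\nu^{O(1)}$. By Lemma 1, all outer vertices can be listed in time $f(p+r)\nu^{O(s)}$.

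Translate the polytope of Lemma 3 into the nonnegative orthant by an integer vector, and apply Theorem 1. Let $V$ consist of the images of the outer vertices together with the vertices in Theorem 1(b). ∎

## 3. THE LOWER BOUNDS

We use the following known results.

- Deciding whether a graph has a clique of size $k$ is W[1]-complete [5], and counting these cliques is #W[1]-complete [6]. In particular, cliques cannot be detected in time $f(k)\nu^{O(1)}$, where $\nu$ is the input length, unless FPT = W[1].
- The Exponential Time Hypothesis (ETH) is equivalent to the following statement [8]. For some $\varepsilon>0$, satisfiability of 3-CNF formulas with $t$ variables and clauses in total cannot be decided in time $O(2^{\varepsilon t})$.
- Under ETH, binary constraint satisfaction problems with $k$ constraints and length $\nu$ cannot be solved in time $f(k)\nu^{o(k/\log k)}$ [13].

**LEMMA 4.** (a) A binary constraint satisfaction problem with $k$ nonempty constraints, in which every variable occurs, can be written as a table system of width 1 with $p+r\le3k$ and the same number of solutions.

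(b) Fix integers $c\ge5$ and $h\ge1$. For large $t$, a 3-CNF formula with $t$ variables and clauses can be transformed in time $2^{O(t/(ch))}$ into a table system that is solvable exactly when the formula is satisfiable. The system has width $5h$, and $p+r=O(c^5h)$ with an absolute constant.

PROOF. (a) Take one table for each constraint, listing its allowed pairs, and equate successive occurrences of each variable.

(b) We split the variables and list partial assignments, as in [16]. Replace each clause $l_1\vee l_2\vee l_3$ by the equation $l_1+l_2+l_3=1+y+y'$ with two new 0-1 variables. Divide the at most $2t$ variables into $c$ parts, and each part into $h$ pieces of size at most $\lceil2t/(ch)\rceil$.

For every set of five parts, collect the equations whose variables lie in these parts, and add them with multipliers $1,4,4^2,\dots$. The two sides of each equation differ by at most 3, so the sum is equivalent to the collected equations.

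For this set of parts, form a group with one table for each of its $5h$ pieces. The table has an entry $(\alpha,\beta)$ for each assignment to the piece. Here $\alpha$ is the number of the assignment, and $\beta$ is its contribution to the summed equation, shifted by a constant to be positive. The summed equation becomes one equation in the unknowns $\beta$ of the group.

Finally, equate the unknowns $\alpha$ of successive tables belonging to the same piece. Every clause is checked in some group, so the system is equivalent to the formula. ∎

Part (a) applies to cliques. Use variables $x_1,\dots,x_k$, and for $i<j$ require that $x_i<x_j$ and that $x_i,x_j$ are adjacent. The solutions are exactly the cliques of size $k$.

We can now prove the main result. All time bounds in it are understood to be computable functions.

**THEOREM 3.** (a) With $n$ as the parameter, it is W[1]-hard to decide whether a given list of vertices of $P_Z(a,b)$ is incomplete, and it is #W[1]-hard to compute $N$. Unless FPT = W[1], no algorithm generates or counts the vertices in time $f(n)(L+N)^{O(1)}$.

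(b) Under ETH, no algorithm generates or counts the vertices in time $f(n)(L+N)^{o(n/\log n)}$.

(c) Under ETH, for every $C\ge0$ there is $\delta>0$ such that, for every sufficiently large fixed $n$, no algorithm generates or counts the vertices in time $O(L^{\delta n}N^C)$.

PROOF. Apply Theorem 2 to a table system. The system is solvable exactly when $N>|V|$. As in Corollary 1, this can be decided by running a generating or counting algorithm for the time allowed when $N=|V|$.

For the systems of Lemma 4(a) we have $n=O(k)$, while $L$, $|V|$ and the construction time are at most $f(k)\nu^{O(1)}$. The number of solutions is $N-|V|$. Hence (a) follows from [5] and [6], and (b) follows from [13].

For the systems of Lemma 4(b), there is an absolute constant $\gamma$ with the following property. For fixed $c,h$ and large $t$, the knapsack has at most $\gamma c^5h$ variables, its length is at most $2^{\gamma t/(ch)}$, and both $|V|$ and the construction time are at most $2^{\gamma t/c}$.

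Let $\varepsilon$ be as in ETH. Choose $c\ge5$ with $\gamma(C+1)/c\le\varepsilon/2$, and put $\delta=\varepsilon/(4\gamma^2c^4)$. Given $n\ge\gamma c^5$, take $h=\lfloor n/(\gamma c^5)\rfloor$, so that $n\le2\gamma c^5h$. Raise the number of variables to exactly $n$ by adding items of weight $b+1$. This preserves the number of vertices and multiplies the length by at most a constant. Now

$$L^{\delta n}|V|^C=O\big(2^{2\delta\gamma^2c^4t}\cdot2^{C\gamma t/c}\big)=O(2^{\varepsilon t}).$$

An algorithm as in (c) would therefore contradict ETH. ∎

Even a very rough count is hard.

**COROLLARY 2.** Unless FPT = W[1], there is no constant $C$ such that $N$ can be approximated within a factor $f(n)L^C$ in time $f(n)L^{O(1)}$.

PROOF. Let $\nu$ be the length of the table system for cliques of size $k$. Append $k'$ tables $\{1,\dots,\nu\}\times\{1\}$, each in its own group and occurring in no equation. Theorem 2 gives $L,|V|\le f(k+k')\nu^\gamma$ with an absolute constant $\gamma$.

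If there is no clique, then $N=|V|$. Otherwise $N\ge\nu^{k'}$. Take a constant $k'\ge\gamma(2C+1)+1$. The approximation then distinguishes the two cases as soon as $\nu$ exceeds a computable function of $k$. Smaller instances are solved by exhaustive search. ∎

We turn to the Knapsack Problem with a convex objective function, solved in [4] by generating the vertices. The exponent of that method is necessary, up to a constant factor and under ETH, already for the separable convex functions

$$F(x)=cx-\sum_{i\in I}\log(1+x_i),\qquad c\in Z^n,\quad I\subseteq\{1,\dots,n\}.\tag{9}$$

In the next theorem, $L$ denotes the length of the whole input.

**THEOREM 4.** Given $(a,b)$, a function (9) and an integer $\kappa$, let $F^*$ be the maximum of $F$ over the integer points of $P_Z(a,b)$. Distinguishing $F^*\ge\kappa$ from $F^*\le\kappa-1$ is W[1]-hard with parameter $n$. Under ETH there is $\delta>0$ such that, for every sufficiently large fixed $n$, this cannot be done in time $O(L^{\delta n})$.

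PROOF. Given a table system, apply Lemma 2 to each of its $p$ tables with $K=2^{3p+1}$. Let $\Theta$ be the sum of the resulting numbers $\theta$.

Let $P$ be the product of the $p$ polytopes, intersected with the equations of the system. If $P$ is empty, the system has no solution. Otherwise introduce $2p$ new variables equal to the functions $\xi,\xi'$, and let $I$ be their index set. These variables are nonnegative. Translate the other variables by integers to make them nonnegative too, and apply Theorem 1. Put

$$c=(\Theta+3p+1)\,a,\qquad \kappa=(\Theta+3p+1)\,b-\Theta-3p.$$

Every feasible point with $ax\le b-1$ has $F\le\kappa-1$.

Consider an integer point of the face $ax=b$. If each of its $p$ blocks lies in the corresponding set $G$, the point represents a solution of the system, and every solution is represented in this way. By Lemma 2(c), the sum of logarithms is then at most $\Theta+3p$, so $F\ge\kappa$. If some block does not lie in $G$, the sum is at least $\Theta+3p+1$, so $F\le\kappa-1$.

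Thus the two cases of the theorem correspond to solvable and unsolvable systems. We have $n=O(p+r)$, and the construction takes time $f(p+r)\nu^{O(1)}$.

W[1]-hardness follows from Lemma 4(a). For the last assertion, use Lemma 4(b) with five parts and $h$ proportional to $n$, and add items as in the proof of Theorem 3(c). Then $L=2^{O(t/n)}$, so time $O(L^{\delta n})$ contradicts ETH when $\delta$ is small and $n$ is large. ∎

By Lemma 1, the problems in Theorems 3 and 4 can be solved in time $f(n)L^{O(n)}$. Under ETH, the best possible degree in $L$ is therefore $\Theta(n)$ for generating the vertices, for counting them, and for maximizing the functions (9) within an additive error below $1/2$. We have not determined the constant of proportionality, nor whether the factor $\log n$ in Theorem 3(b) can be removed.
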